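# MOLE: Matched Orthogonal Layers, and How Much of Muon's Descent a Column-Sparse Orthogonal Update Can Keep

Claude

*Autonomous unpublished manuscript*

## Abstract

The TACO optimizer changes one entry in each column of a weight matrix. Its update therefore has exactly orthogonal rows, a property that Muon pursues through a dense computation. We ask how much of Muon's first-order descent can be kept by an update with orthogonal rows and $k$ nonzeros per column. We give the asymptotically exact answer when $k$ is a fixed power of two and the gradient is an arbitrarily weighted sum of independent Gaussian outer products. For $r=o(n)$ equal weights at width $n$, the best possible fraction is

$$(1+o(1))\sqrt{1-n^{-(2+\log_2k)/r}}.$$

A randomized procedure, **M**atched **O**rthogonal **L**ay**E**rs (**MOLE**), attains the optimum at $O(1+\log k)$ times the cost of forming the gradient. When $r=o(\ln n)$, a signed permutation keeps almost all of Muon's descent, while the positions selected by TACO keep a vanishing fraction. For gradients with independent Gaussian entries, ternary updates attain the optimum, and dropping orthogonality changes the dependence on $k$ from $\sqrt{\log k}$ to $\sqrt k$.

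## 1 Introduction

Muon (Jordan, 2024) takes the steepest-descent step in the spectral norm. The step has a controlled effect on every input, but it is dense: an $m\times n$ layer receives $mn$ changes. TACO (Jiang et al., 2026) uses the $1\to1$ operator norm instead. Its direction $\mathcal S(G)$ records the sign of the largest-magnitude entry in each column of the gradient $G$, so only $n$ changes are applied or communicated.

The two methods share a structural feature. The rows of $\mathcal S(G)$ have disjoint supports, so $\mathcal S(G)\mathcal S(G)^\top$ is diagonal. Jiang et al. use this identity in their Theorem 5 to obtain the spectral scaling required by $\mu$P, assuming that the selected entries are balanced across rows. A perfectly balanced TACO update is thus a multiple of a matrix with orthonormal rows, and it competes in Muon's own optimization problem.

Their experiments leave two matters unresolved. The selected entries can be far from balanced, with a median of 1,864 in the busiest row of the OPT-30B expansion layers. Also, selecting $k=2,4,\dots,32$ entries per column, which generally destroys orthogonality, does not improve accuracy. This suggests the following question.

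> *If an update must keep its rows orthogonal and may use $k$ entries per column, how much of Muon's descent can it achieve?*

Both the positions and the values may depend on the gradient. The competitors include signed permutations, blockwise orthogonalization with adaptively chosen blocks, and permuted butterfly matrices. Our contributions are as follows.

*(i)* **An exact law.** In a Gaussian model with arbitrary weights, the optimum is a rate-distortion function evaluated at $(1+\frac12\log_2k)\ln n$ nats per column; see Section 3.

*(ii)* **A comparison with TACO's selection rule.** Below rank $\ln^2n$, no choice of values on the column-wise Top-$k$ positions competes with one well-chosen permutation; see Section 4.

*(iii)* **The costs of ternary entries and of orthogonality.** For independent Gaussian entries, the first is asymptotically zero and the second is a factor of order $\sqrt{k/\log k}$; see Section 4.

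*(iv)* **An optimal algorithm.** One assignment followed by $\log_2k$ layers of plane rotations attains the law for every choice of weights; see Section 5.

## 2 Related Work

**Structured orthogonal updates.** Bernstein and Newhouse (2024) describe optimizers as steepest descent under operator norms. Khaled et al. (2025) orthogonalize blocks of the update, and Liu et al. (2024) use orthogonal butterflies for fine-tuning. Le Magoarou et al. (2018) choose layers of plane rotations greedily. These constructions fix a structured family in advance. Our upper bound covers every column-sparse matrix with orthogonal rows.

**Random assignment.** The closest earlier results concern permutations, which belong to the case $k=1$. Barvinok (2005) shows that an orthogonal matrix acts on one Gaussian vector almost as a permutation does. Ledoux and Zhu (2019) study Gaussian matching in fixed dimension. Mordant and Segers (2021) obtain the value $(1+o(1))n\sqrt{2\ln n}$ for independent Gaussian entries. Our law joins these two extremes and extends them to $k\ge2$, where we know of no earlier determination of the optimum. Kunisky and Niles-Weed (2021) treat the different problem of recovering a planted matching.

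**Sparse orthogonal matrices.** Beasley et al. (1993) and Cheon and Shader (1999) determine how few nonzeros an indecomposable matrix with orthogonal rows can have. We use an observation that is basic in this literature: two orthogonal rows cannot overlap in exactly one column. Our accounting of row lengths resembles the interval-splitting argument of de Bruijn and Erdős (1949).

**Information-theoretic and probabilistic tools.** The function in our law is a Gaussian rate-distortion function with prescribed output law (Saldi et al., 2015; Bai et al., 2023). Lemma 2 adapts the usual converse argument. MOLE combines the likelihood encoder (Song et al., 2016), soft covering (Han and Verdú, 1993), and the standard rejection sampler for maximal couplings. The ternary result uses spread measures (Frankston et al., 2021) and the combination of a second moment with concentration due to Frieze (1990).

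## 3 Steepest Descent over Column-Sparse Orthogonal Updates

**Setup and notation.** Fix positive integers $k$ and $q$. Let $n=qm$, with $m\to\infty$ through multiples of $2k$. We write $\langle G,D\rangle=\operatorname{tr}(G^\top D)$, and use $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. For a set $\Omega$ of positions, let

$$\operatorname{val}(G,\Omega)=\max\{\langle G,D\rangle:\|D\|_2\le1,\ \operatorname{supp}D\subseteq\Omega\}.$$

**From TACO to Muon.** Let $\mathcal O_k$ be the set of real $m\times n$ matrices with pairwise orthogonal rows, spectral norm at most one, and at most $k$ nonzeros per column. Define

$$V_k(G)=\max_{D\in\mathcal O_k}\langle G,D\rangle .$$

This is the largest first-order decrease per unit step size for an update $W\leftarrow W-\eta D$. For $k=1$ orthogonality is automatic, and $\mathcal O_1$ contains TACO's direction after spectral normalization. Without the sparsity constraint, the maximum is Muon's value $\|G\|_*$.

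Backpropagation produces a layer's gradient as a sum of outer products of backward signals and activations. We take these factors to be Gaussian.

**Assumption 1** (Gaussian factors). $G=X\Sigma Y^\top$, where $X\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{n\times r}$ have independent standard Gaussian entries, and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ has positive diagonal. Both $r$ and $\sigma$ may depend arbitrarily on $n$.

For $\rho\in[0,1)^r$ and $R\ge0$, put

$$J(\rho)=-\frac12\sum_a\ln(1-\rho_a^2),\qquad \Phi_\sigma(R)=\max_{J(\rho)\le R}\ \sum_a\sigma_a\rho_a,\qquad \delta_k=1+\frac12\log_2k .$$

**Theorem 1** (Optimal column-sparse orthogonal descent). *Let Assumption 1 hold. If $k$ is a power of two, including $k=1$, then*

$$\mathbb E\,V_k(G)=(1+o(1))\sqrt{mn}\;\Phi_\sigma(\delta_k\ln n).$$

*The upper bound holds for every $k$. The error term is uniform in $r$ and $\sigma$.*

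**Corollary 2** (Fraction of Muon's descent). *If $k$ is a power of two, the weights are equal, and $r=o(n)$, then*

$$\frac{\mathbb E\,V_k(G)}{\mathbb E\|G\|_*}=(1+o(1))\sqrt{1-n^{-(2+\log_2k)/r}} .$$

The fraction tends to one exactly when $r=o(\ln n)$, and one entry per column then suffices. For $r\gg\ln n$, it is asymptotic to $\sqrt{(2+\log_2k)\ln n/r}$. Whatever the weights, passing from one entry per column to 32 gains at most a factor $\sqrt{3.5}+o(1)$.

The coefficient $\delta_k$ counts freely chosen positions. Orthogonality forces most nonzeros to complete rectangles whose other three corners have already been placed. On average, at most $\delta_k$ positions per column remain free.

## 4 Winner Selection, Ternary Entries, and the Cost of Orthogonality

We first compare the optimum with selection by magnitude. Let $\Omega_k(G)$ contain the $k$ largest-magnitude positions in each column, so that $\Omega_1(G)$ is TACO's support.

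**Theorem 3** (Concentration of TACO's winners). *Let Assumption 1 hold with equal weights and $r=o(\ln^2n)$. Then $\Omega_k(G)$ meets $o(m)$ rows in expectation, and*

$$\mathbb E\operatorname{val}(G,\Omega_k(G))=o\big(\mathbb E\,V_1(G)\big).$$

The balance assumption of Jiang et al. therefore fails in this regime, and rescaling the selected entries cannot recover the lost descent. The loss comes from the choice of positions, since $V_1$ obeys TACO's sparsity budget.

We next consider a square gradient with independent entries. This is the limit of Assumption 1 as $r\to\infty$ with $\sigma_a=r^{-1/2}$.

**Theorem 4** (Ternary updates are optimal). *Let $G\in\mathbb R^{n\times n}$ have independent standard Gaussian entries, and let $k$ be a power of two. Then*

$$\mathbb E\,V_k(G)=(1+o(1))\,n\sqrt{(2+\log_2k)\ln n}.$$

*The same formula holds if the maximum is restricted to matrices $T/\sqrt k$ with $T\in\{-1,0,1\}^{n\times n}$ and $TT^\top=kI$.*

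**Theorem 5** (Separation from general sparse updates). *Let $G$ be as in Theorem 4 and let $k$ be even. Define $U_k(G)$ as $V_k(G)$, but without requiring orthogonal rows. Then*

$$\frac{k}{2\sqrt{k-1}}-o(1)\le\frac{\mathbb E\,U_k(G)}{n\sqrt{2\ln n}}\le\sqrt k+o(1).$$

Exact orthogonality is therefore strictly suboptimal for every power of two $k\ge16$. For large $k$, matching a general $k$-sparse update requires an orthogonal update with $2^{\Theta(k)}$ nonzeros per column.

## 5 Design of MOLE

MOLE chooses one layer at a time. The difficulty is that a layer chosen from the data changes the distribution seen by the next layer. We handle this by keeping a working copy of the data and resampling a small fraction of it, so that every layer receives exactly independent Gaussian inputs.

**Matching with resampling.** Let $P$ be the law of a pair $(z,w)$, with marginals $\mu,\nu$ and positive density $f=dP/d(\mu\otimes\nu)$.

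> **Algorithm 1:** Match$(P;z_1,\dots,z_h;w_1,\dots,w_h)$
>
> Set $S=[h]$. For $j=1,\dots,h$:
>
> 1. Put $f_S(w)=|S|^{-1}\sum_{i\in S}f(z_i,w)$.
> 2. With probability $\min\{1,f_S(w_j)\}$, set $\tilde w_j=w_j$. Otherwise *resample*: draw $\tilde w_j$ from the law proportional to $(f_S-1)_+\,\nu$.
> 3. Choose $\pi(j)=i\in S$ with probability proportional to $f(z_i,\tilde w_j)$, and remove $i$ from $S$.

**Layer schedule.** Let $k=2^L$ and $\varepsilon=(\ln n)^{-1/4}$. Choose $\rho$ attaining $\Phi_\sigma((1-\varepsilon)\delta_k\ln n)$. Define $0<\tau_0<\dots<\tau_L=1$ and angles $\theta_1,\dots,\theta_L$ by

$$J(\tau_\ell\rho)=\frac{2+\ell}{2+L}J(\rho),\qquad \cos\theta_\ell=\frac{\tau_{\ell-1}}{\tau_\ell}.\tag{1}$$

Write $R_\ell(p,p')=(p\cos\theta_\ell+p'\sin\theta_\ell,\,-p\sin\theta_\ell+p'\cos\theta_\ell)$.

Let $\mathsf N_\ell$ be the law of $(u,v)\in\mathbb R^r\times\mathbb R^r$ whose coordinate pairs $(u_a,v_a)$ are independent standard bivariate Gaussians with correlations $\tau_\ell\rho_a$. Set $P_0=\mathsf N_0$. For $\ell\ge1$, draw $(u,v)$ and $(u',v')$ independently from $\mathsf N_\ell$, put $(p,p')=R_\ell^{-1}(v,v')$, and let $P_\ell$ be the law of $((u,p),(u',p'))$.

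We describe the algorithm on a square block. The rows of its two factors are denoted by $x_i$ and $y_j$.

> **Algorithm 2:** MOLE on an $m\times m$ block
>
> 1. Run Match$(P_0;x_1,\dots,x_m;y_1,\dots,y_m)$. Let $Q$ be the permutation matrix with $Q_{\pi(j),j}=1$. Give row $\pi(j)$ the state $(x_{\pi(j)},\tilde y_j)$.
> 2. For $\ell=1,\dots,L$, run Match with law $P_\ell$ between the states of the first and second halves of the rows. Suppose rows $i,i'$ are matched and have states $(u,p),(u',p')$ after resampling. Give them the states $(u,v),(u',v')$, where $(v,v')=R_\ell(p,p')$, and apply $R_\ell$ to rows $i,i'$ of $Q$.
> 3. Flip the sign of each row of $Q$ whose inner product with the corresponding gradient row is negative.

For $n=qm$, run Algorithm 2 on each of the $q$ column blocks and return $D=q^{-1/2}[Q_1\ \cdots\ Q_q]$.

With equal weights, step 1 is a variant of TACO's selection rule. Apart from resampled columns, each column chooses an unused row by a softmax of its gradient entries, with a penalty on $\|x_i\|_2^2$.

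**Theorem 6** (Optimality of MOLE). *Under Assumption 1, the output satisfies $DD^\top=I_m$, has at most $k$ nonzeros per column, and obeys*

$$\mathbb E\langle G,D\rangle\ge\big(1-O_{k,q}((\ln n)^{-1/4})\big)\sqrt{mn}\;\Phi_\sigma(\delta_k\ln n).$$

*Given $X,Y,\sigma$ and the schedule, its expected cost is $O((1+\log k)mnr)$, counting arithmetic, elementary functions and scalar random draws at unit cost.*

In particular, $\sqrt{m/n}\,D$ has the $\mu$P spectral norm $\sqrt{m/n}$ with no balance assumption. For $k=1$, the output is a scaled ternary matrix with one nonzero per column.

## 6 Conclusion

We determined the best first-order descent available from column-sparse updates with orthogonal rows, and gave an algorithm that attains it. The first entry in each column is worth $\ln n$ nats, and each doubling of the budget adds half as much.

These results concern a single step in a Gaussian model, for square or wide layers and fixed $k$. The error bounds decay slowly, and we make no empirical claim about fine-tuning. We have not determined the exact value when $k$ is not a power of two, or the sharp constant in Theorem 5. The ternary construction for $k\ge2$ is an existence proof.

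## References

- C. Akemann and P. Ostrand. Computing norms in group C\*-algebras. *Amer. J. Math.*, 1976.
- Y. Bai, X. Wu and A. Özgür. Information constrained optimal transport: from Talagrand, to Marton, to Cover. *IEEE Trans. Inf. Theory*, 2023.
- A. Barvinok. Approximating orthogonal matrices by permutation matrices. arXiv:math/0510612, 2005.
- L. Beasley, R. Brualdi and B. Shader. Combinatorial orthogonality. In *Combinatorial and Graph-Theoretical Problems in Linear Algebra*, 1993.
- J. Bernstein and L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325, 2024.
- C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.*, 2019.
- G.-S. Cheon and B. Shader. How sparse can a matrix with orthogonal rows be? *J. Combin. Theory A*, 1999.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
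- N. de Bruijn and P. Erdős. Sequences of points on a circle. *Indag. Math.*, 1949.
- P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.
- K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.*, 2021.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- J. Jiang, C. McGee, E. H. Bergou, H. Cai and A. Dutta. TACO: Ternary absolute-max column-wise one-sparse optimizer for LLM fine-tuning. arXiv:2610.02199, 2026.
- K. Jordan. Muon: an optimizer for hidden layers in neural networks, 2024.
- A. Khaled et al. MuonBP: faster Muon via block-periodic orthogonalization. Preprint, 2025.
- D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567, 2021.
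- M. Ledoux and J.-X. Zhu. On optimal matching of Gaussian samples III. arXiv:1911.07579, 2019.
- L. Le Magoarou, R. Gribonval and N. Tremblay. Approximate fast graph Fourier transforms via multi-layer sparse approximations. *IEEE Trans. Signal Inf. Process. Netw.*, 2018.
- W. Liu et al. Parameter-efficient orthogonal finetuning via butterfly factorization. *ICLR*, 2024.
- G. Mordant and J. Segers. Maxima and near-maxima of a Gaussian random assignment field. *Statist. Probab. Lett.*, 2021.
- N. Saldi, T. Linder and S. Yüksel. Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*, 2015.
- E. Song, P. Cuff and H. V. Poor. The likelihood encoder for lossy compression. *IEEE Trans. Inf. Theory*, 2016.

# Supplementary Material

**Organization of the Appendix.** Sections A.1 and A.2 prove the upper bound in Theorem 1. Section A.3 analyzes MOLE and completes Theorem 1 and Corollary 2. Sections A.4 to A.6 prove Theorems 3 to 5.

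## A Theoretical Analysis and Proofs

We use two elementary facts throughout:

$$\Phi_\sigma(cR)\le\sqrt c\,\Phi_\sigma(R)\quad(c\ge1),\qquad \Phi_\sigma(R)\ge\tfrac12\|\sigma\|_2\quad(R\ge1).\tag{2}$$

The first holds because convexity of $-\ln(1-x)$ gives $J(\rho/\sqrt c)\le J(\rho)/c$. For the second, take $\rho=\sigma/(2\|\sigma\|_2)$, which has $J(\rho)\le1/4$.

### A.1 Free Positions in a Matrix with Orthogonal Rows

**Lemma 1.** *Let $\Delta\ge k$ be an integer. The $m\times n$ matrices with orthogonal rows, at most $k$ nonzeros per column and at most $\Delta$ per row have at most $(\Delta^3+2)^{\Delta m}n^{\delta_kn}$ distinct supports.*

*Proof.* Fix such a matrix. A *piece* is the restriction of a row to a nonempty subset of its support, and its *length* is the size of that subset. Start with the list of the $m_0$ nonzero rows, and repeat the following until the list is empty.

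- If the support of some piece can be divided into two nonempty parts so that no other listed piece meets both, *split* it into these two restrictions.
- Otherwise, *delete* a longest piece.

Splitting preserves pairwise orthogonality. Indeed, another piece meets at most one part, and its inner product with that part equals its inner product with the whole. The list therefore never has more than $n$ members.

Let $b_1,\dots,b_N$ be the lengths of the deleted pieces, in order of deletion. These pieces partition the nonzero entries.

*Step 1: $N\le\delta_kn$.* We may assume $N>n$. There are $N-m_0$ splits in total. Consider the collection of all pieces that are either listed or already deleted, and track the product of their lengths. After $n-m_0$ splits, this collection has $n$ members of total length at most $kn$. The product is then at most $k^n$.

Just after split number $n-m_0+t$, where $t\ge1$, the collection has $n+t$ members. At most $n$ are listed, so deletion number $t$ has already occurred. The largest listed length never increases, so the piece just split had length at most $b_t$. Splitting it into lengths $c,d$ multiplies the product by $cd/(c+d)\le b_t/4$. Hence

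$$\prod_{t=1}^Nb_t\le k^n\prod_{t=1}^{N-n}\frac{b_t}{4}.$$

Since every $b_t\ge1$, this gives $4^{N-n}\le k^n$, which is the claim.

*Step 2: completing rectangles.* Mark one entry of each deleted piece as a *seed*. We claim that the nonzero entries can be ordered so that every non-seed $(i,j)$ is preceded by three entries $(i,j'),(i',j'),(i',j)$.

Process the pieces in reverse order of deletion, starting each with its seed. Suppose the current piece lies in row $i$, has support $B$, and the columns of a nonempty set $B'\subsetneq B$ have been processed. This piece could not be split when it was deleted. Some other piece listed at that time therefore contains a column $j'\in B'$ and a column $j\in B\setminus B'$. That piece lies in another row $i'$. All its entries were deleted later, so they have already been processed. We may thus process $(i,j)$ next.

*Step 3: encoding.* View the support as a bipartite graph of maximum degree at most $\Delta$. By König's theorem, it has a proper edge coloring with $\Delta$ colors. For each row and color, record one of the following:

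- that there is no such edge;
- that the edge is a seed, together with its column;
- the colors of the three earlier edges supplied by Step 2.

In a properly colored graph, a starting row and three colors determine at most one path. Induction along the order of Step 2 therefore shows that two colored supports with the same record coincide. There are at most $(\Delta^3+2)^{\Delta m}$ records apart from the seed columns, and at most $n^{\delta_kn}$ choices for those columns. ∎

### A.2 From Free Positions to Descent

**Lemma 2.** *Let Assumption 1 hold and fix $\delta>0$. Let $\Omega$ be a function of $(X,Y)$ with at most $n^{(\delta+o(1))n}$ possible values, each a set of at most $kn$ positions. Suppose that $\Omega$ meets at most $\gamma m$ rows in expectation. Then, uniformly in $r$ and $\sigma$,*

$$\mathbb E\operatorname{val}(G,\Omega)\le(1+o(1))\min\{1,(3\gamma)^{1/4}\}\sqrt{mn}\;\Phi_\sigma(\delta\ln n).$$

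*Proof.* Put $\eta=1/\ln n$. For each value of $\Omega$, the spectral unit ball in $\mathbb R^\Omega$ has an $\eta$-net of size at most $(3/\eta)^{kn}$. Let $\hat D$ maximize $\langle G,\cdot\rangle$ over this net. Then $\langle G,\hat D\rangle\ge(1-\eta)\operatorname{val}(G,\Omega)$. Moreover, $\hat D$ has at most $e^{nR}$ possible values, with $R=(\delta+o(1))\ln n$.

Write $X_a,Y_a$ for the columns of $X,Y$, and set

$$\hat Y_a=\mathbb E[Y_a\mid X,\hat D],\qquad \rho_a^2=\mathbb E\|\hat Y_a\|_2^2/n.$$

Then $\mathbb E\|Y_a-\hat Y_a\|_2^2=n(1-\rho_a^2)$. Gaussians maximize entropy at a given second moment, so the mutual information satisfies $I(Y_a;X,\hat D)\ge-\frac n2\ln(1-\rho_a^2)$. Since the $Y_a$ are independent of each other and of $X$,

$$nJ(\rho)\le\sum_aI(Y_a;X,\hat D)\le I(Y;X,\hat D)=I(Y;\hat D\mid X)\le nR .$$

Next, $\|\hat D^\top X_a\|_2^2$ is at most the sum of $X_{ia}^2$ over the rows met by $\Omega$. Its expectation is at most $m$. By Cauchy–Schwarz and $\mathbb EX_{ia}^4=3$, it is also at most $\sqrt{3\gamma}\,m$. Consequently,

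$$\mathbb E\langle G,\hat D\rangle=\sum_a\sigma_a\,\mathbb E\big[(\hat D^\top X_a)^\top\hat Y_a\big]\le\min\{1,(3\gamma)^{1/4}\}\sqrt{mn}\sum_a\sigma_a\rho_a .$$

The last sum is at most $\Phi_\sigma(R)$, and (2) completes the proof. ∎

*Proof of the upper bound in Theorem 1.* Fix $\Delta\ge k$. Write a maximizer as $D'+D''$, where $D'$ contains the rows with at most $\Delta$ nonzeros and $D''$ contains the others. By Lemma 1, the support of $D'$ satisfies Lemma 2 with $\delta=\delta_k$.

The support of $D''$ meets at most $kqm/\Delta$ rows and has at most $(m+1)^{kn}$ possible values. It satisfies Lemma 2 with $\delta=k$ and $\gamma=kq/\Delta$. Using (2), we obtain

$$\mathbb E\,V_k(G)\le(1+o(1))\Big(1+\sqrt k\,(3kq/\Delta)^{1/4}\Big)\sqrt{mn}\;\Phi_\sigma(\delta_k\ln n).$$

Let $n\to\infty$ and then $\Delta\to\infty$. ∎

### A.3 Analysis of MOLE

**Lemma 3.** *Run Algorithm 1 on independent inputs $z_i\sim\mu$ and $w_j\sim\nu$. Conditionally on $\pi$, the pairs $(z_{\pi(j)},\tilde w_j)$ are independent with law $P$. For every $M>0$, the expected fraction of resampled indices is at most*

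$$P(f>M)+\sqrt{M/h}.$$

*Proof.* Condition on all $z_i$ and on the steps before $j$. The input $w_j$ still has law $\nu$, and $\int f_S\,d\nu=1$. Thus $\tilde w_j$ has density $\min\{1,f_S\}+(f_S-1)_+=f_S$ with respect to $\nu$. The pair $(\pi(j),\tilde w_j)$ then has density $f(z_i,w)/|S|$ at $(i,w)$.

In other words, $\pi(j)$ is uniform in $S$, and $\tilde w_j$ is drawn from $P(\cdot\mid z_{\pi(j)})$. It follows that $\pi$ is independent of the $z_i$, and the first assertion holds.

In particular, $S$ is independent of the $z_i$ at each step. When $|S|=s$, the resampling probability is $\mathbb E(1-f_S(w))_+$, computed with $s$ independent samples from $\mu$ and an independent $w\sim\nu$. Put $f'=f\mathbf 1_{\{f\le M\}}$ and $g(w)=\int f'(z,w)\,d\mu(z)\le1$. Then

$$(1-f_S)_+\le(1-g)+(g-f'_S)_+ .$$

The first term has mean $P(f>M)$. The variable $g-f'_S$ is centered and has variance at most $\mathbb E_{\mu\otimes\nu}[(f')^2]/s\le M/s$. Its positive part therefore has mean at most $\frac12\sqrt{M/s}$. Summing over $s\le h$ proves the bound. ∎

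*Proof of Theorem 6.* Consider one square block. Each rotation layer preserves orthogonality and at most doubles the number of nonzeros in a column. So $Q$ is orthogonal and has at most $2^L$ nonzeros per column.

*Distribution of the states.* We claim that after layer $\ell$ the row states are independent with law $\mathsf N_\ell$. Lemma 3 gives this for $\ell=0$. For $\ell\ge1$, both marginals of $P_\ell$ have correlations $\tau_\ell\rho_a\cos\theta_\ell=\tau_{\ell-1}\rho_a$, so they equal $\mathsf N_{\ell-1}$. Lemma 3 therefore applies. Given the matching, the matched pairs are independent with law $P_\ell$, and applying $R_\ell$ turns each into two independent samples from $\mathsf N_\ell$. This proves the claim.

*Amount of resampling.* Let $f_\ell$ be the density of $P_\ell$ with respect to the product of its marginals. The mean of $\ln f_\ell$ under $P_\ell$ is the mutual information of the pair. For $\ell=0$ it equals $J(\tau_0\rho)$.

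The entropy of $\mathsf N_\ell$ is $r\ln(2\pi e)-J(\tau_\ell\rho)$, and rotations preserve entropy. For $\ell\ge1$, the mutual information is therefore $2J(\tau_\ell\rho)-2J(\tau_{\ell-1}\rho)$. By (1), every layer satisfies

$$\mathbb E_{P_\ell}\ln f_\ell=\frac{2J(\rho)}{2+L}\le(1-\varepsilon)\ln n .$$

For a standard Gaussian pair with correlation $\kappa$, diagonalizing the quadratic form shows that the log density ratio has the law of

$$-\tfrac12\ln(1-\kappa^2)+\tfrac\kappa2(A^2-B^2),$$

with $A,B$ independent standard Gaussians. Its variance $\kappa^2$ is at most twice its mean. In canonical-correlation coordinates, $P_\ell$ is a product of such pairs. Hence $\operatorname{Var}_{P_\ell}(\ln f_\ell)\le2\ln n$.

Take $M=n^{1-\varepsilon/2}$. By Chebyshev's inequality, Lemma 3 and $h\ge n/(2q)$, the expected resampled fraction in each layer is at most

$$\frac{8}{\varepsilon^2\ln n}+\sqrt{2q}\,n^{-\varepsilon/4}=O_q\big((\ln n)^{-1/2}\big).$$

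*Return to the true gradient.* After layer 0, flag each row whose assigned $y_j$ was resampled. In later layers, flag both rows of a matched pair if either was already flagged or if resampling occurred for that pair. The number of flags at most doubles in a layer, apart from two new flags per resampling. The final number $F$ of flagged rows thus satisfies $\mathbb EF=O_{k,q}(m(\ln n)^{-1/2})$.

By induction, before the sign flips an unflagged row $i$ has state $(u_i,v_i)=(x_i,(QY)_i)$, where $Y$ is the factor of this block. Its contribution to $\langle G,Q\rangle$ is $\xi_i=u_i^\top\Sigma v_i$. The sign flips make every row's contribution nonnegative, so

$$\langle G,Q\rangle\ge\sum_{i\text{ unflagged}}\xi_i .$$

Put $\phi=\sum_a\sigma_a\rho_a$. Every final state has law $\mathsf N_L$, so $\mathbb E\xi_i=\phi$. By (2), $\mathbb E\xi_i^2\le\phi^2+2\|\sigma\|_2^2\le9\phi^2$ for large $n$. Cauchy–Schwarz now gives

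$$\mathbb E\langle G,Q\rangle\ge m\phi-3\phi\sqrt{m\,\mathbb EF}=\big(1-O_{k,q}((\ln n)^{-1/4})\big)m\phi .$$

Also $\phi\ge\sqrt{1-\varepsilon}\,\Phi_\sigma(\delta_k\ln n)$ by (2). Summing over the $q$ blocks and dividing by $\sqrt q$ proves the descent bound. Finally, $DD^\top=q^{-1}\sum_bQ_bQ_b^\top=I_m$.

*Cost.* Evaluating $f_\ell$ or drawing from one of its conditional laws costs $O(r)$. To resample, repeatedly draw $w$ from the mixture $f_S\nu$ and accept it with probability $(1-1/f_S(w))_+$. Given $S$ and the $z_i$, the acceptance probability equals the probability that resampling is needed. The expected number of trials per step is therefore at most one. Each layer of each block costs $O(m^2r)$ in expectation. ∎

Theorem 6 supplies the lower bound in Theorem 1.

*Proof of Corollary 2.* Take $\sigma_a=1$. Convexity and symmetry of $J$ give $\Phi_\sigma(R)=r\sqrt{1-e^{-2R/r}}$. Moreover,

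$$r\,s_{\min}(X)s_{\min}(Y)\le\|G\|_*\le r\,s_{\max}(X)s_{\max}(Y).$$

For $r\le m$, the expected extreme singular values of an $m\times r$ standard Gaussian matrix lie in $[\sqrt m-\sqrt r,\sqrt m+\sqrt r]$ (Davidson and Szarek, 2001). Thus $\mathbb E\|G\|_*=(1+o(1))r\sqrt{mn}$, and Theorem 1 gives the result. ∎

### A.4 Concentration of TACO's Winners

*Proof of Theorem 3.* Call row $i$ *heavy* if $\|x_i\|_2^2\ge r+\ln m$. By Chebyshev's inequality, the expected number of heavy rows is at most $2rm/\ln^2m=o(m)$.

Fix a column $j$ and condition on $y_j$. Write $x_i=\zeta_iy_j/\|y_j\|_2+x_i^\perp$, with $x_i^\perp$ orthogonal to $y_j$. The selected rows are those with the $k$ largest values of $\zeta_i^2$. With probability $1-o(1)$, all these values exceed $\frac32\ln m$.

The variables $\|x_i^\perp\|_2^2\sim\chi^2_{r-1}$ are independent of the selection. Since $r=o(\ln^2m)$, each exceeds $r-\frac12\ln m$ with probability $1-o(1)$. Each selected row is therefore heavy with probability $1-o(1)$.

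It follows that $\Omega_k(G)$ meets $o(m)+kn\cdot o(1)=o(m)$ rows in expectation. Lemma 2 with $\delta=k$ and $\gamma=o(1)$, together with (2), bounds its expected value by $o(\sqrt{mn}\,\Phi_\sigma(\ln n))$. By Theorem 1, this is $o(\mathbb E\,V_1(G))$. ∎

### A.5 Ternary Orthogonal Updates

For $s$ divisible by $2^L$, define a random $s\times s$ matrix $T_L(s)$ as follows. Let $T_0(s)$ be a uniform permutation matrix, and put

$$T_L(s)=\begin{pmatrix}A&B\\ \Pi A&-\Pi B\end{pmatrix},$$

where $A,B$ are copies of $T_{L-1}(s/2)$, $\Pi$ is a uniform permutation matrix, and the three are independent. By induction, $T_L(s)$ is ternary, has $2^L$ nonzeros in each row and column, and satisfies $T_LT_L^\top=2^LI$.

**Lemma 4.** *Let $\alpha_L=(2+L)/2^{L+1}$. There is $C_L\ge1$ such that every set $F$ of positions satisfies*

$$\Pr\big(F\subseteq\operatorname{supp}T_L(s)\big)\le(C_Ls^{-\alpha_L})^{|F|}.$$

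*Proof.* A uniform permutation of $s$ points contains $t$ given pairs with probability at most $(s-t)!/s!\le(e/s)^t$. This proves the case $L=0$.

For $L\ge1$, put $k=2^L$ and $h=s/2$. We may assume that $F$ has at most $k$ positions in each row and column. Say that a top row and a bottom row *clash* if their sets of $F$-columns intersect. There are at most $k|F|$ clashing pairs. Let $K$ be the set of clashing pairs matched by $\Pi$, so that $|K|\le|F|$.

Given $\Pi$, the event requires each row of $[A\ B]$ to contain the union of two sets of $F$-columns. Let these sets have sizes $b,b'$, and let their union have size $u$. Without a clash, $\alpha_{L-1}u\ge\alpha_L(b+b')$. With a clash, the identity $2\alpha_L-\alpha_{L-1}=1/k$ gives

$$\alpha_{L-1}u\ge\alpha_{L-1}\frac{b+b'}2=\alpha_L(b+b')-\frac{b+b'}{2k}\ge\alpha_L(b+b')-1 .$$

By induction and independence of $A$ and $B$, the conditional probability is at most $C_{L-1}^{|F|}h^{|K|-\alpha_L|F|}$. There are at most $2^{k|F|}$ values of $K$, each of probability at most $(e/h)^{|K|}$. Summing proves the lemma with $C_L=2^{k+1}eC_{L-1}$. ∎

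*Proof of Theorem 4.* At fixed $n$, take $\sigma_a=r^{-1/2}$ and let $r\to\infty$. Then $\Phi_\sigma(R)\to\sqrt{2R}$, and $X\Sigma Y^\top$ converges in law to $G$ with bounded second moments. Since $V_k$ is Lipschitz, the expectations converge. The uniformity in Theorem 1 gives the stated formula for $\mathbb E\,V_k(G)$, which also bounds the ternary maximum from above.

For the lower bound, let $k=2^L$ and $p=C_Ln^{-\alpha_L}$. Choose $a$ with $\Pr(N(0,1)\ge a)=p$, so that $a=(1+o(1))\sqrt{2\alpha_L\ln n}$. Let $T,T'$ be independent copies of $T_L(n)$, independent of $G$, and define

$$Z(G)=\Pr\nolimits_T\big(T_{ij}G_{ij}\ge a\text{ for all }(i,j)\in\operatorname{supp}T\big).$$

Then $\mathbb EZ=p^{kn}$. By Lemma 4,

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\mathbb E\,p^{-|\operatorname{supp}T\cap\operatorname{supp}T'|}\le\mathbb E_T\sum_{F\subseteq\operatorname{supp}T}p^{-|F|}\Pr(F\subseteq\operatorname{supp}T')\le2^{kn}.$$

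Hence $\Pr(Z>0)\ge2^{-kn}$. On this event, the ternary maximum $H(G)$ is at least $n\sqrt k\,a$.

The function $H$ is $\sqrt n$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\Pr(H\ge\mathbb EH+t)\le e^{-t^2/(2n)}$ for $t\ge0$. Comparing the two probabilities yields

$$\mathbb EH\ge n\sqrt k\,a-n\sqrt{2k\ln2}=(1-o(1))\,n\sqrt{(2+L)\ln n}.\qquad∎$$

### A.6 Sparse Updates without Orthogonality

We use two published results.

1. A random bipartite graph on $n+n$ vertices with edge probability $2\ln n/n$ has a perfect matching with probability $1-o(1)$ (Erdős and Rényi, 1964).
2. For fixed $k\ge2$, fixed signs, and independent uniform permutation matrices $\Pi_1,\dots,\Pi_k$, the norm of $\sum_s\pm\Pi_s$ on $\mathbf 1^\perp$ converges in probability to $2\sqrt{k-1}$. This combines the strong convergence theorem of Bordenave and Collins (2019) with the free-group norm computed by Akemann and Ostrand (1976).

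*Proof of Theorem 5.* The upper bound follows from Lemma 2 with $\delta=k$, by the limit $r\to\infty$ used in Section A.5.

For the lower bound, draw independent bipartite graphs $H_1,\dots,H_k$ with edge probability $p=2\ln n/n$. Let $\Pi_s$ be a uniformly chosen perfect matching of $H_s$, or a uniform permutation if there is none. By symmetry, the $\Pi_s$ are independent and uniform.

The matrix $T=\sum_s(-1)^s\Pi_s$ has at most $k$ nonzeros per column. Since $k$ is even, $T\mathbf 1=0$. Hence $\|T\|_2\to2\sqrt{k-1}$ in probability.

Give a position the label $(-1)^s$ if it belongs to $H_s$ and to no other graph. Give all remaining positions the label zero. The labels are independent, and each nonzero label has probability $\frac k2p(1-p)^{k-1}$. Choose $a$ so that $\Pr(N(0,1)\ge a)$ equals this number; then $a=(1+o(1))\sqrt{2\ln n}$. We can couple $G$ with the graphs so that the label of $(i,j)$ is $\operatorname{sign}(G_{ij})\mathbf 1_{\{|G_{ij}|\ge a\}}$.

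Suppose that all $k$ perfect matchings exist. An edge of $\Pi_s$ contributes at least $a$ to $\langle G,T\rangle$ unless it lies in two or more graphs, in which case it contributes at least $-a$. The expected number of such shared positions is $O_k(\ln^2n)$. Therefore, with probability $1-o(1)$,

$$U_k(G)\ge\frac{\langle G,T\rangle}{\|T\|_2}\ge(1-o(1))\frac{k}{2\sqrt{k-1}}\,n\sqrt{2\ln n}.$$

Since $U_k\ge0$, the same bound holds in expectation. ∎
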